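# Sharp bounds on the nonconvexity of network design with variable inertia

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nishioka and Kanno showed that every Karush–Kuhn–Tucker (KKT) point is globally optimal when the inertia-scaled algebraic connectivity of a network is maximized with the inertias in fixed proportion. We study general inertias, over compact convex sets of positive designs. On every connected graph with at least two nodes, the property fails for some feasible set. We measure the failure by the index of a KKT point, that is, its number of directions of negative curvature. With fixed line susceptances, the largest possible index is 2 if the graph has a cycle of length at least five, and 1 otherwise, whatever the size of the network. With variable susceptances, it lies between the Hadwiger number minus one and the treewidth, and it equals the former for planar and chordal graphs. We prove the corresponding bounds for the homology of superlevel sets.

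**Keywords:** semidefinite programming, eigenvalue optimization, algebraic connectivity, Morse index, graph minors

## 1. Introduction

Maximizing the smallest generalized eigenvalue of an affine definite matrix pair is a classical nonconvex problem without spurious stationary points [2, 14]. Nishioka and Kanno [13] placed it in a class of nonconvex semidefinite programs (SDPs) whose KKT points are globally optimal and whose value functions are quasiconvex.

One of their applications is the maximization of the second eigenvalue of an inertia-scaled graph Laplacian, a measure of connectivity in power networks [4]. They assume that the inertia matrix is a multiple of a fixed matrix, and they ask when global optimality survives without this assumption [13, Section 3.4]. We study how much of their result remains when the feasible set is an arbitrary compact convex set of positive susceptances and inertias.

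For a connected graph $G$ with at least two nodes, we obtain the following results.

- Global optimality and quasiconcavity fail for some feasible set, even with fixed susceptances.
- With fixed susceptances, **every KKT point has index at most two**, and the superlevel sets have no homology in degree two or higher. The number two is optimal if $G$ has a cycle of length at least five. Otherwise the optimal number is one.
- With variable susceptances, the optimal number lies between $h(G)-1$ and the treewidth of $G$, where $h(G)$ is the order of the largest complete minor. It equals $h(G)-1$ for planar and chordal graphs. In particular, it is at most three for planar networks.
- On complete graphs, bounds and two budget constraints already give exponentially many strict local maximizers and NP-hardness, with all inertias arbitrarily close to one.

The upper bounds need no assumption on eigenvalue multiplicity or nondegeneracy. They do need the signs of a Laplacian: for general positive semidefinite stiffness matrices, homology appears in arbitrarily high degree.

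Berkolaiko and Zelenko [1] developed Morse theory for ordered eigenvalues of generic matrix families. In their formula, the index along the stratum of constant multiplicity depends on the family, and this is the kind of quantity that we bound. Zhu, Jiao and Steinhardt [18] bounded the values of stationary points of a related covariance problem and exhibited nonglobal ones. We know of no earlier bound on the index for network design that is independent of the multiplicity.

Several tools are borrowed. The test fields in Theorem 4.2 are those used for harmonic maps into spheres by Leung [9] and El Soufi [3]. Similar variations are used for synchronization on graphs [10]. Harmonic maps are linked to critical densities of eigenvalues in [8], and a dimension bound for isometry orbits of first eigenspaces appears in [12]. The support arguments in Section 4 adapt [6, 7], and the use of the barycenter in Section 3 goes back to Hersch [5].

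Section 2 formulates the problem. Section 3 constructs the examples that give the lower bounds. Section 4 bounds the index, and Section 5 transfers these bounds to superlevel sets and states the exact values. Section 6 lists open questions.

### Notation and definitions

- $G$ is a simple connected graph on $\{1,\dots,n\}$, $n\ge2$, with edge set $E$ and treewidth $\operatorname{tw}(G)$. For a node set $J$, $\partial J$ is the set of nodes outside $J$ with a neighbor in $J$.
- For a symmetric matrix $A$, $\mu_1(A)\le\dots\le\mu_n(A)$ are its eigenvalues, $A^\dagger$ is its pseudoinverse, and $A[J]$ is a principal submatrix. We write $\langle A,B\rangle=\operatorname{tr}(AB)$.
- $\mathcal D$ is the space of diagonal matrices. $\mathcal S$ is the space of symmetric matrices whose off-diagonal entries vanish outside $E$. $\mathcal S_-\subset\mathcal S$ consists of the matrices with negative entries on all edges.
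- For an $n\times r$ matrix $z$, $z_i\in\mathbb R^r$ is its $i$th row.
- $\widetilde H_j$, $j\ge0$, is reduced singular homology, taken to be zero for the empty set.

For $A\in\mathcal S_-$, the Perron–Frobenius theorem shows that $\mu_1(A)$ is simple and has a positive unit eigenvector. We always denote this vector by $\phi$.

## 2. Problem setting

Let $L(b)$ be the Laplacian of $G$ with susceptances $b\in(0,\infty)^E$, and let $M=\operatorname{diag}(m)$ with inertias $m\in(0,\infty)^n$. Write $\lambda_2(b,m)=\mu_2(M^{-1/2}L(b)M^{-1/2})$. We study

$$
\text{maximize }\ \lambda_2(b,m)\quad\text{subject to }\ (b,m)\in\mathcal C,\tag{N}
$$

where $\mathcal C$ is a nonempty compact convex subset of the positive orthant. We say that $\mathcal C$ has *fixed lines* if $b$ is constant on it. By Sylvester's law of inertia, the superlevel sets are

$$
X_\lambda:=\{(b,m)\in\mathcal C\mid\lambda_2(b,m)>\lambda\}=\{(b,m)\in\mathcal C\mid\mu_2(L(b)-\lambda M)>0\}.
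$$

Let the columns of $V$ be an orthonormal basis of $\mathbf 1^\perp$, and put $N(m)=M-mm^\top/\mathbf 1^\top m$. Then (N) is equivalent to the nonconvex SDP

$$
\text{minimize }\ y\quad\text{subject to }\ V^\top\bigl(L(b)+yN(m)\bigr)V\succeq0,\quad(b,m)\in\mathcal C.\tag{1}
$$

The constraint is strictly increasing in $y$, as required in [13]. For $y<0$, however, it is not concave in $m$.

Put $\Theta=I-\mathbf 1m^\top/\mathbf 1^\top m$. Then $N(m)=\Theta^\top M\Theta$, and its derivative in a direction $\dot m$ is $\Theta^\top\operatorname{diag}(\dot m)\Theta$. Replace the multiplier $Z'$ of (1) by $Z=\Theta VZ'V^\top\Theta^\top$. The KKT conditions, written with the normal cone of $\mathcal C$, become $\lambda:=-y=\lambda_2(b,m)$ and

$$
\begin{gathered}
Z\succeq0,\qquad\langle M,Z\rangle=1,\qquad(L(b)-\lambda M)Z=0,\\
\langle L(b')-\lambda\operatorname{diag}(m'),Z\rangle\le0\quad\text{for all }(b',m')\in\mathcal C.
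\end{gathered}\tag{2}
$$

**Definition 1 (index).** A pair $(A,Z)$ is *admissible* if $A\in\mathcal S_-$, $\mu_2(A)=0$, $0\ne Z\succeq0$ and $AZ=0$. A symmetric matrix $H$ is *critical* if $\operatorname{range}(HZ)\subseteq\operatorname{range}A$. For a linear space $\mathcal L\subseteq\mathcal S$, let $\operatorname{ind}_{\mathcal L}(A,Z)$ be the largest dimension of a space of critical matrices in $\mathcal L$ on which

$$
q(H):=\langle Z,HA^\dagger H\rangle
$$

is negative definite.

The *index* of a KKT point with multiplier $Z$ is $\operatorname{ind}_{\mathcal L}(L(b)-\lambda M,Z)$, where $\mathcal L$ consists of the matrices $L(\dot b)-\lambda\operatorname{diag}(\dot m)$ with $(\dot b,\dot m)$ parallel to the affine hull of $\mathcal C$.

The form $2q$ is the Hessian of the Lagrangian plus the curvature term of the semidefinite cone in the second-order conditions for (1); see [15]. Our count ignores the active inequalities of $\mathcal C$, which only makes upper bounds stronger.

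If $Z=zz^\top$, then $H$ is critical exactly when $AX=Hz$ has a solution. In that case $q(H)=\operatorname{tr}(X^\top AX)$ for any solution $X$.

**Definition 2 (measures of nonconvexity).** Let $\iota(G)$ be the largest index of a KKT point of (N), over all $\mathcal C$ and all multipliers. Let $\kappa(G)$ be the least $k\ge0$ such that $\widetilde H_j(X_\lambda)=0$ for all $j\ge k$, all $\lambda$ and all $\mathcal C$. Define $\iota_0(G)$ and $\kappa_0(G)$ in the same way, using only sets $\mathcal C$ with fixed lines.

Quasiconcavity, which holds in the setting of [13], corresponds to the value $0$ of $\kappa$. The value $1$ allows disconnected superlevel sets, and the value $2$ also allows one-dimensional holes.

**Lemma 2.1.** *The numbers $\iota(G)$ and $\iota_0(G)$ are the maxima of $\operatorname{ind}_{\mathcal S}$ and $\operatorname{ind}_{\mathcal D}$, respectively, over all admissible pairs.*

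*Proof.* The maxima are clearly upper bounds. Conversely, let $(A,Z)$ be admissible and put $D=\operatorname{diag}(\phi)$. The substitution $(A,Z,H)\mapsto(DAD,D^{-1}ZD^{-1},DHD)$ preserves $\mathcal S$, $\mathcal D$, criticality and $q$. The row sums of $DAD$ are $\mu_1(A)\phi_i^2<0$. Hence we may assume that $A=L(b)-M$ with $b,m>0$, and that $\langle M,Z\rangle=1$.

Take a space of critical matrices that attains the index. Write its elements as $L(\dot b)-\operatorname{diag}(\dot m)$, where $\dot b=0$ in the diagonal case. Let $\mathcal C$ be a small ball around $(b,m)$ in these directions. Critical matrices satisfy $\langle H,Z\rangle=0$, so (2) holds with $\lambda=1$. ∎

**Remark 1.** Global optimality does survive if the feasible set is convex in $(b,u)$, where $u_i=1/m_i$, instead of in $(b,m)$. The nonzero eigenvalues of $M^{-1}L(b)$ are those of $(V^\top M^{-1}V)(V^\top L(b)V)$. Hence $1/\lambda_2\le y$ if and only if

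$$
yV^\top\operatorname{diag}(u)V-(V^\top L(b)V)^{-1}\succeq0.
$$

This matrix is concave in $(b,u)$ and strictly increasing in $y$, so the proof of [13, Theorem 4.1] applies. For fixed $b$, concavity in $u$ is known; see, e.g., [16]. A prescribed total inertia is not a convex constraint in $u$.

## 3. Examples

The topological lower bounds all come from one observation.

**Lemma 3.1.** *Let $0\ne z\in\mathbb R^{n\times k}$ satisfy $\operatorname{tr}(z^\top L(b)z)\le\lambda\operatorname{tr}(z^\top Mz)$ on $\mathcal C$. Suppose that a continuous map $a\mapsto(b(a),m(a))$ from the unit sphere of $\mathbb R^k$ to $X_\lambda$ satisfies $\langle a,z^\top m(a)\rangle>0$. Then $\widetilde H_{k-1}(X_\lambda)\ne0$.*

*Proof.* If $z^\top m=0$, the columns of $z$ are $M$-orthogonal to $\mathbf 1$, so $\lambda_2(b,m)\le\lambda$. Thus $(b,m)\mapsto z^\top m$ maps $X_\lambda$ to $\mathbb R^k\setminus\{0\}$. Its composition with the given map is linearly homotopic to the inclusion of the sphere. ∎

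We also use a standard fact. If $Q\succeq0$ and $\dim\ker Q\ge2$, then the second eigenvalue of the pair $(L+\tau Q,M)$ increases, as $\tau\to\infty$, to that of $(L,M)$ restricted to $\ker Q$. If the limit exceeds $\lambda$ throughout a compact continuous family of pairs $(L,M)$, then a single $\tau$ makes the eigenvalue exceed $\lambda$ on the whole family.

### 3.1. Cycles of length at least five

**Proposition 3.2.** *If $G$ has a cycle of length at least five, then $\kappa_0(G)\ge2$.*

*Proof.* First let $G$ be the cycle itself, so $n\ge5$. Fix unit susceptances and $\delta\in(0,1)$, and impose

$$
\mathbf 1^\top m=n,\qquad|m_i-1|\le\delta.
$$

Put $\theta_i=2\pi i/n$, $z_i=(\cos\theta_i,\sin\theta_i)$ and $\omega_k=2-2\cos(2\pi k/n)$. Then $\omega_2/\omega_1=4\cos^2(\pi/n)>2$. The columns of $z$ span the kernel of $A=L-\omega_1I$, and the first hypothesis of Lemma 3.1 holds with $\lambda=\omega_1$.

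For $a=(\cos\alpha,\sin\alpha)$, define

$$
H=\operatorname{diag}(\cos(\theta_i-\alpha)),\qquad D=\operatorname{diag}(\cos2(\theta_i-\alpha)),\qquad M(a)=I+\varepsilon H+\tfrac12\varepsilon^2D.
$$

These designs are feasible for small $\varepsilon>0$, and $z^\top m(a)=\varepsilon na/2$.

The $i$th row of $Hz$ is $\frac12a+\frac12(\cos(2\theta_i-\alpha),\sin(2\theta_i-\alpha))$. The matrix $A$ acts as $-\omega_1$ on the first part and as $\omega_2-\omega_1$ on the second. Since $n\ge5$, we have $z^\top Hz=0$ and

$$
z^\top HA^\dagger Hz=\frac{n}{8(\omega_2-\omega_1)}I-\frac{n}{4\omega_1}aa^\top,\qquad z^\top Dz=\frac n4(2aa^\top-I).\tag{3}
$$

For small $\varepsilon$, the block of $L-\omega_1M(a)$ on $(\ker A)^\perp$ is nonsingular with exactly one negative eigenvalue. In the basis $z$, its Schur complement is

$$
-\varepsilon^2\Bigl(\tfrac{\omega_1}{2}z^\top Dz+\omega_1^2z^\top HA^\dagger Hz\Bigr)+O(\varepsilon^3)
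=\varepsilon^2\,\frac{n\omega_1(\omega_2-2\omega_1)}{8(\omega_2-\omega_1)}\,I+O(\varepsilon^3),
$$

uniformly in $a$. This is positive definite for small $\varepsilon$. Hence $\lambda_2>\omega_1$ along the loop, and Lemma 3.1 applies.

For general $G$, keep this construction on the cycle. Fix $\lambda$ strictly between $\omega_1$ and the minimum of $\lambda_2$ along the loop. Give all other lines susceptance $\eta$. Give all other nodes inertia $\eta^2$ and $z_i=0$. The first hypothesis of Lemma 3.1 holds for small $\eta$.

Consider vectors $x$ with $\sum_{i\in\text{cycle}}m_i(a)x_i=0$. There are constants $c,c'>0$, independent of $a$ and of $\eta\le1$, such that

$$
x^\top(L-\lambda M(a))x\ge c\sum_{i\in\text{cycle}}x_i^2+\eta\sum_{\text{other }ij\in E}(x_i-x_j)^2-\lambda\eta^2\|x\|^2\ge(c'\eta-\lambda\eta^2)\|x\|^2.
$$

The last step uses that $G$ is connected. By the Courant–Fischer theorem, the loop lies in $X_\lambda$ for small $\eta$. ∎

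On the cycle itself, uniform inertia is a KKT point with multiplier $zz^\top/n$. It is not a local maximizer, and taking the trace in (3) shows that its index is at least two.

### 3.2. Complete minors

**Proposition 3.3.** *We have $\kappa(G)\ge h(G)-1$ and $\kappa_0(G)\ge1$. Some instance on $G$ with fixed lines has a KKT point that is not globally optimal.*

*Proof.* Let $1\le k\le h(G)-1$. Since $G$ is connected, its nodes can be partitioned into connected, pairwise adjacent sets $J_0,\dots,J_k$. Let $v_0,\dots,v_k$ be the unit vertices of a regular simplex centered at the origin of $\mathbb R^k$. Put $z_i=v_\alpha$ for $i\in J_\alpha$.

Fix susceptance $\tau$ on the lines inside the parts. Require total susceptance $1$ on the other lines, and total inertia $1$. The first hypothesis of Lemma 3.1 holds with $\lambda=\|v_0-v_1\|^2=2(k+1)/k$.

For a unit vector $a$ and $0<\varepsilon<1$, set

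$$
\pi_\alpha=\frac{1+\varepsilon\langle a,v_\alpha\rangle}{k+1},\qquad e(\pi)=\sum_{\alpha<\beta}\pi_\alpha\pi_\beta=\frac{1-\|\pi\|^2}{2}<\frac1\lambda.
$$

Spread inertia $\pi_\alpha$ evenly over $J_\alpha$. Spread susceptance $\pi_\alpha\pi_\beta/e(\pi)$ evenly over the lines between $J_\alpha$ and $J_\beta$. Complete the definition of $\mathcal C$ by any positive bounds that admit all these designs.

We have $\langle a,z^\top m\rangle=\frac{\varepsilon}{k+1}\sum_\alpha\langle a,v_\alpha\rangle^2>0$. On vectors that are constant on each part, the matrix pair is $(N(\pi)/e(\pi),\operatorname{diag}\pi)$. Its second eigenvalue is $1/e(\pi)>\lambda$. For large $\tau$, Lemma 3.1 therefore gives $\widetilde H_{k-1}(X_\lambda)\ne0$.

For $k=1$ the susceptances do not depend on $a$, so we may fix them. This proves $\kappa_0(G)\ge1$.

Finally, restrict the feasible set to a segment that joins two components of $X_\lambda$. The minimum $\lambda^*\le\lambda$ of $\lambda_2$ is attained inside the segment. Let $A=L-\lambda^*M$ at that point, and let $H$ be the derivative of $L-\lambda^*M$ along the segment. Then $\mu_2(A+tH)\ge0$ for small $t$ of both signs. By first-order perturbation theory, the compression of $H$ to $\ker A$ is zero. Thus every normalized $Z\succeq0$ with $AZ=0$ satisfies (2), although the point is not optimal. ∎

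### 3.3. Complete graphs with two budgets

**Proposition 3.4.** *Fix a rational $\delta\in(0,1)$. Consider (N) on complete graphs, with the bounds $|m_i-1|\le\delta$, lower bounds on $b$, and one linear budget equation for each of $b$ and $m$. For every even $n\ge4$, some instance has at least $\binom n{n/2}$ strict local maximizers. Deciding whether the optimal value reaches a given rational number is NP-hard.*

*Proof.* Let $W$ be the adjacency matrix of a cubic graph on $n$ nodes, and put $\Gamma=4I-W\succ0$. Besides $|m_i-1|\le\delta$, impose

$$
\mathbf 1^\top m=n,\qquad\langle L(b),\Gamma\rangle=\sum_{i<j}(8+2W_{ij})b_{ij}=1,\qquad b_{ij}\ge\frac{(1-\delta)^2}{4n^2}.
$$

Put $f(m)=\langle N(m),\Gamma\rangle=4n-m^\top\Gamma m/n>0$. Since $L(b)\succeq\lambda_2N(m)$, we have $\lambda_2\le1/f(m)$. Equality holds exactly for the feasible choice $b_{ij}=m_im_j/(nf(m))$.

Write $m=1+\delta s$ coordinatewise. Since $\Gamma\mathbf 1=\mathbf 1$, the problem reduces to maximizing the convex function $s^\top\Gamma s$ over $\{s\in[-1,1]^n\mid\mathbf 1^\top s=0\}$. The vertices of this polytope are the balanced sign vectors. Each is a strict local maximizer, because $s_i(\Gamma s)_i\ge1$ for all $i$. Its value is $n$ plus four times the size of the corresponding cut.

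Maximum cut is NP-hard on cubic graphs [17]. Taking two disjoint copies of a graph reduces it to maximum balanced cut. ∎

### 3.4. General stiffness matrices

Suppose that $L$ may be any fixed positive semidefinite matrix with kernel $\mathbb R\mathbf 1$. We show that no constant bounds the degree of the homology in this case. Lemma 3.1 remains valid for such $L$.

Given $k$, choose $\rho>0$ with $\rho^2<1/k$. Take unit vectors $z_1,\dots,z_n\in\mathbb R^k$ that form a set invariant under signed permutations of the coordinates, and whose open $\rho$-balls cover the sphere. Then $z^\top\mathbf 1=0$ and $z^\top z=(n/k)I$.

Let $P$ be the orthogonal projector onto $\operatorname{range}z$, and put $L=P+\tau(I-P-\mathbf 1\mathbf 1^\top/n)$. Under the budget $\mathbf 1^\top m=1$, the first hypothesis of Lemma 3.1 holds with $\lambda=n$.

Let $m_i(a)$ be proportional to $\max\{\rho-\|z_i-a\|,0\}+\eta$. For small $\eta>0$, we have $\langle a,z^\top m(a)\rangle>0$, and the covariance matrix $\Sigma_a$ of the $z_i$ under $m(a)$ has norm less than $1/k$. As $\tau\to\infty$, the second eigenvalue tends to $n/(k\|\Sigma_a\|)>n$. Hence $\widetilde H_{k-1}(X_n)\ne0$ for large $\tau$ and sufficiently small positive lower bounds on $m$.

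## 4. Index of KKT points

Fix an admissible pair $(A,Z)$ and write $Z=zz^\top$, where $z\in\mathbb R^{n\times r}$ has rank $r$. The matrix $A$ is positive semidefinite on $\phi^\perp$. Hence the form $X\mapsto\operatorname{tr}(X^\top AX)$ on $\mathbb R^{n\times r}$ has only $r$ negative directions. We bound the index by finding nonpositive directions that no change of design can produce.

**Lemma 4.1.** *Let $\mathcal Y\subseteq\mathbb R^{n\times r}$ be a linear space such that every nonzero $Y\in\mathcal Y$ satisfies*

1. *$\operatorname{tr}(Y^\top Hz)=0$ for all $H\in\mathcal L$,*
2. *$\operatorname{tr}(Y^\top AY)\le0$,*
3. *$Y^\top\phi\ne0$.*

*Then $\operatorname{ind}_{\mathcal L}(A,Z)\le r-\dim\mathcal Y$. In particular, the index is at most $r$.*

*Proof.* Let $\mathcal W\subseteq\mathcal L$ be a space of critical matrices on which $q$ is negative definite. For $(H,Y)\in\mathcal W\times\mathcal Y$, put $X=A^\dagger Hz+Y$. Condition 1 gives

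$$
\operatorname{tr}(X^\top AX)=q(H)+\operatorname{tr}(Y^\top AY).
$$

If $X^\top\phi=0$, the left side is nonnegative. Then $H=0$ by condition 2, and $Y=0$ by condition 3. Thus $(H,Y)\mapsto X^\top\phi\in\mathbb R^r$ is injective. ∎

**Theorem 4.2.** *With fixed lines, every KKT point of (N) has index at most two.*

*Proof.* We bound $\operatorname{ind}_{\mathcal D}(A,Z)$, and may assume $r\ge3$. Write $z_i=p_iu_i$ with $p_i\ge0$ and $\|u_i\|=1$. For $a\in\mathbb R^r$, put $g_i=\langle a,u_i\rangle$, and let $Y_a$ have rows $p_i(a-g_iu_i)$.

The $i$th row is orthogonal to $z_i$, so condition 1 holds for diagonal $H$. The $u_i$ with $p_i>0$ span $\mathbb R^r$. For $a\ne0$ we therefore have

$$
a^\top Y_a^\top\phi=\sum_i\phi_ip_i(\|a\|^2-g_i^2)>0.
$$

This gives condition 3 and shows that $a\mapsto Y_a$ is injective.

For condition 2, put $B_{ij}=A_{ij}p_ip_j$ and $c_{ij}=\langle u_i,u_j\rangle$. From $Az=0$ we get $\sum_jB_{ij}u_j=0$, and hence $\sum_jB_{ij}c_{ij}=\sum_jB_{ij}g_j=0$. These identities yield

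$$
\begin{aligned}
\operatorname{tr}(Y_a^\top AY_a)&=\sum_{i,j}B_{ij}\bigl(\|a\|^2-g_i^2-g_j^2+c_{ij}g_ig_j\bigr)\\
&=\sum_{i,j}B_{ij}\Bigl((1-c_{ij})\|a\|^2-\bigl(1+\tfrac12c_{ij}\bigr)(g_i-g_j)^2\Bigr)\\
&=a^\top Ra-s\|a\|^2,
\end{aligned}
$$

where, with $w_{ij}=-B_{ij}\ge0$ for $i<j$,

$$
s=\sum_{i<j}w_{ij}\|u_i-u_j\|^2,\qquad R=\sum_{i<j}w_{ij}(2+c_{ij})(u_i-u_j)(u_i-u_j)^\top.
$$

Since $|c_{ij}|\le1$, we have $R\succeq0$ and $\operatorname{tr}R\le3s$. Thus at most two eigenvalues of $R$ exceed $s$. Condition 2 therefore holds on a subspace of dimension at least $r-2$, and Lemma 4.1 finishes the proof. ∎

The remaining bounds use the structure of $G$. Call a nonempty connected node set $J$ *weak* if $A[J]$ is not positive definite. Let $p_J$ be the positive eigenvector for the least eigenvalue of $A[J]$, extended by zero and scaled so that $\phi^\top p_J=1$.

**Lemma 4.3.**

(a) *For $x\in\ker A$, every component of $\{i\mid x_i>0\}$ is weak.*

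(b) *If $J$ is weak, then $\operatorname{ind}_{\mathcal D}\le\dim\operatorname{span}\{z_i\mid i\in J\}$ and $\operatorname{ind}_{\mathcal S}\le\dim\operatorname{span}\{z_i\mid i\in J\cup\partial J\}$.*

(c) *If $J$ and $K$ are disjoint, nonadjacent weak sets, then $A[J]\succeq0$, $\partial J=\partial K$ and $\operatorname{ind}_{\mathcal S}\le|\partial J|$.*

(d) *Suppose that adjacent bags of a tree decomposition of $G$ share at most $k$ nodes. Then $\operatorname{ind}_{\mathcal S}\le k$, or some bag $B$ satisfies $A[B^c]\succ0$, where $B^c$ may be empty.*

*Proof.* (a) Let $J$ be such a component, and let $x_J$ be the restriction of $x$ to $J$, extended by zero. Since $x\le0$ on $\partial J$,

$$
x_J^\top Ax_J=-\sum_{i\in J,\ j\in\partial J}A_{ij}x_ix_j\le0.\tag{4}
$$

(b) Apply Lemma 4.1 to the matrices $p_Ja^\top$, where $a$ is orthogonal to the indicated span.

(c) The vector $v=p_J-p_K$ is orthogonal to $\phi$, and $v^\top Av=p_J^\top Ap_J+p_K^\top Ap_K\le0$. Hence both terms vanish and $Av=0$. It follows that $A[J]\succeq0$ with kernel spanned by $p_J$, and likewise for $K$. The supports of $Ap_J$ and $Ap_K$ are exactly $\partial J$ and $\partial K$, so these sets coincide. They are nonempty because $G$ is connected.

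For $x\in\ker A$, the equation $x^\top Ap_J=0$ is a nontrivial relation among the values of $x$ on $\partial J$. These values determine $x$ on $J$ up to a multiple of $p_J$. Thus the restriction of $\ker A$ to $J\cup\partial J$ has dimension at most $|\partial J|$, and (b) applies.

(d) The bags that meet a given weak set form a subtree. Suppose that the subtrees of two weak sets $J$ and $K$ are disjoint. Then $J$ and $K$ are disjoint and nonadjacent. Every node of $\partial J=\partial K$ lies in all bags on the path between the two subtrees. Hence $|\partial J|\le k$, and (c) applies.

Otherwise, the Helly property of subtrees gives a bag $B$ that meets every weak set. No component of $G-B$ is then weak, so $A[B^c]\succ0$. ∎

For planar graphs we use a theorem of van der Holst, Laurent and Schrijver [7]: *if $G$ is planar, then every subspace of $\mathbb R^n$ of dimension at least four contains a nonzero vector whose positive support is empty or disconnected in $G$.*

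**Theorem 4.4.**

(a) $\iota(G)\le\operatorname{tw}(G)$.

(b) *If $G$ is planar, then $\iota(G)\le3$.*

(c) *If $G$ has no cycle of length at least five, then $\iota_0(G)\le1$.*

*Proof.* (a) Take a tree decomposition of width $k=\operatorname{tw}(G)$ in which no bag contains another. Adjacent bags share at most $k$ nodes. By Lemma 4.3(d), we may assume $A[B^c]\succ0$ for a bag $B$. The Schur complement on $B$ has order at most $k+1$ and has a negative eigenvalue. Hence $r\le\dim\ker A\le k$.

(b) We may assume $r\ge4$. Nonzero vectors in $\ker A$ are orthogonal to $\phi$, so they take both signs. By the cited theorem, some $x\in\ker A$ has two distinct positive components $J$ and $K$.

By Lemma 4.3(a) and (c), $A[J]\succeq0$. Then (4) forces $x=0$ on $\partial J$. A component $K'$ of the negative support is therefore weak and nonadjacent to $J$. Thus $\partial J=\partial K=\partial K'$. If this set had three nodes, contracting $J$, $K$ and $K'$ would give a $K_{3,3}$ minor. Hence $\operatorname{ind}_{\mathcal S}\le|\partial J|\le2$.

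(c) We first show that every block with at least five nodes has two nodes that cover all its edges. Take a longest cycle in the block. By 2-connectivity, each other node of the block is joined to two distinct nodes of the cycle by internally disjoint paths. The two ends cannot be consecutive. Hence the cycle has length four, the paths are single edges, and the ends are opposite.

All nodes off the cycle use the same opposite pair, since otherwise there is a cycle of length six. Thus the block has two nodes $v,v'$ that are adjacent to all of its other nodes. There are at least three other nodes, so an edge between two of them would create a cycle of length five. Hence $v,v'$ cover all edges of the block.

Now assume $r\ge2$. The blocks are the bags of a tree decomposition in which adjacent bags share one node. By Lemma 4.3(d), we may assume $A[B^c]\succ0$ for a block $B$.

Each component $U$ of $G-B$ has a single neighbor $c\in B$. The matrix $A[U]^{-1}$ is entrywise nonnegative, because $A[U]$ is positive definite with nonpositive off-diagonal entries. Hence there are numbers $t_i\ge0$ such that

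$$
x_i=t_ix_c\qquad(i\in U,\ x\in\ker A).\tag{5}
$$

In particular, every nonzero $x\in\ker A$ takes both signs on $B$.

We choose a nonzero $x\in\operatorname{range}Z$ whose positive support within $B$ has an isolated node $c$.

- If $|B|\le4$, let $x$ vanish at one node of $B$, and choose its sign so that exactly one node of $B$ is positive.
- If $|B|\ge5$, let $x_v=0$ and $x_{v'}\le0$. The positive nodes of $B$ are then pairwise nonadjacent.

The positive component $J$ that contains $c$ consists of $c$ and of nodes in components of $G-B$ attached to $c$. By (5), all $z_i$ with $i\in J$ are multiples of $z_c$. Lemma 4.3(a) and (b) give $\operatorname{ind}_{\mathcal D}\le1$. ∎

## 5. Relation to quasiconvexity

In [13], global optimality of KKT points is accompanied by convexity of level sets. The next theorem is the counterpart for a bounded index. Since $\lambda_2$ is nonsmooth and its KKT points may be degenerate, the proof passes through a smooth barrier.

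**Theorem 5.1.** *We have $\kappa(G)\le\iota(G)$ and $\kappa_0(G)\le\iota_0(G)$.*

*Proof.* Let $(\mathcal L,k)$ be $(\mathcal S,\iota(G))$, or $(\mathcal D,\iota_0(G))$ in the case of fixed lines. Write $x=(b,m)$ and $A(x)=L(b)-\lambda M$. We work in coordinates on the affine hull of $\mathcal C$, which we may assume is not a point.

Let $\sigma$ be a reduced $j$-cycle in $X_\lambda$, with $j\ge k$. We show that it is a boundary. After a small homotopy toward an interior point of $\mathcal C$, its support lies in the interior of a polytope $\mathcal P\subseteq\mathcal C$.

*Step 1: the barrier.* Let $g$ be the logarithmic barrier of $\mathcal P$, shifted to be nonnegative. It is strongly convex because $\mathcal P$ is bounded. Put $\hat A=A(x)+tI$ and

$$
U=\{(x,t)\mid x\in\operatorname{int}\mathcal P,\ \mu_2(\hat A)>0\},\qquad\Phi(\hat A)=-\sum_{i\ge2}\log\mu_i(\hat A).
$$

The set $U$ is contractible, and $t$ is bounded below on it. The function $\Phi$ is smooth on $U$ because $\mu_1$ is simple.

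Choose $\gamma,\eta>0$ and $\theta<1$ such that $\mu_2(A(x))>\gamma$ and $e^{-\gamma}+\eta g(x)<\theta$ on the support of $\sigma$. Define

$$
F_\varepsilon(x,t)=e^t+\eta g(x)+\varepsilon\Phi(\hat A)+\ell_\varepsilon(x,t).
$$

Here $\ell_\varepsilon$ is a linear function of norm at most $\varepsilon$. By Sard's theorem, we can choose it so that all critical points of $F_\varepsilon$ are nondegenerate.

There is a constant $c_1$ with $-\Phi\le c_1e^t$ and $\|(x,t)\|\le c_1e^t$ on $U$. Thus

$$
F_\varepsilon\ge(1-2c_1\varepsilon)e^t+\eta g.
$$

For small $\varepsilon$, the functions $t$, $g$ and $\Phi$ are therefore bounded above on each sublevel set. Hence the sublevel sets are compact.

For small $\varepsilon$, we can also choose a regular value slightly below $\theta$ whose sublevel set $U_0$ contains $\sigma\times\{-\gamma\}$ and lies in $\{t<0\}$. The projection $(x,t)\mapsto x$ then maps $U_0$ into $X_\lambda$.

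*Step 2: for small $\varepsilon$, every critical point of $F_\varepsilon$ has Morse index at most $k$.* Suppose not. Then, along a sequence $\varepsilon\to0$, there are critical points at which the Hessian is negative definite on a $(k+1)$-dimensional subspace.

At such a point, let $\phi=\phi_1,\dots,\phi_n$ be orthonormal eigenvectors of $\hat A$, with eigenvalues $\mu_i$. Put

$$
\Pi=I-\phi\phi^\top,\qquad Y=\sum_{i\ge2}\mu_i^{-1}\phi_i\phi_i^\top,\qquad Z=\varepsilon Y.
$$

Then $\hat AZ=Z\hat A=\varepsilon\Pi$. Stationarity in $t$ gives $\operatorname{tr}Z=e^t+O(\varepsilon)$. Since $t$ is bounded below, $\mu_2=O(\varepsilon)$. Hence $t=\mu_2-\mu_2(A(x))$ is bounded, and so is $Z$.

Pass to a subsequence along which $(\hat A,Z)$ converges to a pair $(A_*,Z_*)$, and the subspaces converge to a $(k+1)$-dimensional subspace $\mathcal W$. The limit pair is admissible. In particular, $\mu_1$ is eventually negative and bounded away from zero.

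Each direction in $(x,t)$ changes $\hat A$ by a matrix $H\in\mathcal L$. Differentiating $\Phi=-\log|\det\hat A|+\log|\mu_1|$ twice gives

$$
D^2\Phi[H,H]=\operatorname{tr}(YHYH)-2\sum_{i\ge2}\frac{(\phi_i^\top H\phi)^2}{\mu_i(\mu_i-\mu_1)}
\ge\operatorname{tr}(YHYH)+\frac{2}{\mu_1}\phi^\top HYH\phi.\tag{6}
$$

On $\phi^\perp$, the matrix $\hat A$ is positive definite with inverse $Y$. For symmetric $X$ with $X\phi=0$, completing the square on this subspace gives

$$
\varepsilon\operatorname{tr}(YHYH)\ge2\langle H,X\rangle-\varepsilon^{-1}\operatorname{tr}(\hat AX\hat AX).
$$

Take $X=TZ+ZT^\top$, where $T=\Pi T_0$ and $T_0$ is any fixed matrix. Using $\hat AZ=Z\hat A=\varepsilon\Pi$, we obtain

$$
\varepsilon\operatorname{tr}(YHYH)\ge4\operatorname{tr}(HTZ)-2\langle\hat A,TZT^\top\rangle-2\varepsilon\operatorname{tr}(T^2).\tag{7}
$$

The Hessian of $e^t+\eta g$ is at least $c_0I$ on $U$, for some $c_0>0$ independent of $\varepsilon$. Thus $\varepsilon D^2\Phi[H,H]\le-c_0$ for unit directions in the chosen subspaces.

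We pass to the limit in (6) and (7). From now on $\phi$ and $\Pi$ refer to $A_*$. The matrix $H$ of any unit direction in $\mathcal W$ satisfies

$$
4\operatorname{tr}(HTZ_*)-2\langle A_*,TZ_*T^\top\rangle+\frac{2}{\mu_1(A_*)}\phi^\top HZ_*H\phi\le-c_0\tag{8}
$$

for every $T$ with $\phi^\top T=0$.

Let $P_0$ be the orthogonal projector onto $\ker A_*$. Taking $T=sP_0H$ in (8) and letting $s\to\infty$ shows that $P_0HZ_*=0$. So $H$ is critical. Taking $T=\Pi A_*^\dagger H$ gives $2q(H)\le-c_0$.

Hence $\mathcal W$ maps injectively to a space of critical matrices in $\mathcal L$ on which $q$ is negative definite. This gives $\operatorname{ind}_{\mathcal L}(A_*,Z_*)\ge k+1$, contrary to Lemma 2.1.

*Step 3: filling the cycle.* Fix a small $\varepsilon$. By Morse theory [11, §3], every higher regular sublevel set of $F_\varepsilon$ is obtained from $U_0$, up to homotopy, by attaching cells of dimension at most $k$. These sets exhaust $U$, so $H_{j+1}(U,U_0)=0$. Since $U$ is contractible, $\widetilde H_j(U_0)=0$. Thus $\sigma\times\{-\gamma\}$ bounds in $U_0$, and its projection $\sigma$ bounds in $X_\lambda$. ∎

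The lower and upper bounds now combine into the main result.

**Theorem 5.2.** *Let $G$ be a connected graph with at least two nodes. For fixed lines,*

$$
\kappa_0(G)=\iota_0(G)=\begin{cases}2&\text{if $G$ has a cycle of length at least five,}\\1&\text{otherwise.}\end{cases}
$$

*For variable lines,*

$$
h(G)-1\le\kappa(G)\le\iota(G)\le\operatorname{tw}(G).
$$

*If $G$ is planar or chordal, then $\kappa(G)=\iota(G)=h(G)-1$.*

*Proof.* The two displays follow from Propositions 3.2 and 3.3 and Theorems 4.2, 4.4 and 5.1. Chordal graphs and graphs without a $K_4$ minor satisfy $\operatorname{tw}(G)=h(G)-1$. The remaining planar graphs have $h(G)=4$, and Theorem 4.4(b) applies. ∎

## 6. Conclusion

The global optimality theorem of [13] cannot be extended to arbitrary convex constraints on the inertias, on any connected graph with at least two nodes. For fixed lines, its sharp replacement is a bound of two on the index. For variable lines, the corresponding number is controlled by complete minors and treewidth.

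Two questions remain open. We do not know whether $\kappa(G)=h(G)-1$ holds for all graphs. Also, the index bound does not by itself give an algorithm, and our hardness result uses variable lines. We have not determined the complexity of exact optimization with fixed lines, bounds and a single inertia budget.

## References

[1] G. Berkolaiko, I. Zelenko, Morse inequalities for ordered eigenvalues of generic self-adjoint families, arXiv:2304.04331.

[2] S. Boyd, L. El Ghaoui, Method of centers for minimizing generalized eigenvalues, Linear Algebra Appl. 188–189 (1993) 63–111.

[3] A. El Soufi, Applications harmoniques, immersions minimales et transformations conformes de la sphère, Compositio Math. 85 (1993) 281–298.

[4] L. Guo, C. Zhao, S. H. Low, Graph Laplacian spectrum and primary frequency regulation, IEEE Conference on Decision and Control (2018) 158–165.

[5] J. Hersch, Quatre propriétés isopérimétriques de membranes sphériques homogènes, C. R. Acad. Sci. Paris Sér. A 270 (1970) 1645–1648.

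[6] H. van der Holst, A short proof of the planarity characterization of Colin de Verdière, J. Combin. Theory Ser. B 65 (1995) 269–272.

[7] H. van der Holst, M. Laurent, A. Schrijver, On a minor-monotone graph invariant, J. Combin. Theory Ser. B 65 (1995) 291–304.

[8] M. Karpukhin, D. Stern, Existence of harmonic maps and eigenvalue optimization in higher dimensions, arXiv:2207.13635.

[9] P.-F. Leung, On the stability of harmonic maps, in: Harmonic Maps, Lecture Notes in Math. 949, Springer, 1982, 122–129.

[10] J. Markdahl, J. Thunberg, J. Gonçalves, Almost global consensus on the $n$-sphere, IEEE Trans. Automat. Control 63 (2018) 1664–1675.

[11] J. Milnor, Morse Theory, Princeton University Press, 1963.

[12] M. Mukherjee, Symmetry and rigidity of first eigenspaces, arXiv:2612.09604.

[13] A. Nishioka, Y. Kanno, A class of nonconvex semidefinite programming in which every KKT point is globally optimal, arXiv:2506.16739.

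[14] A. Nishioka, M. Toyoda, M. Tanaka, Y. Kanno, On a minimization problem of the maximum generalized eigenvalue: properties and algorithms, Comput. Optim. Appl. 90, 303–336.

[15] A. Shapiro, First and second order analysis of nonlinear semidefinite programs, Math. Program. 77 (1997) 301–320.

[16] Y. Xu, F. Jabbari, Distributed optimization of finite condition number for Laplacian matrix in multi-agent systems, arXiv:2507.06440.

[17] M. Yannakakis, Node- and edge-deletion NP-complete problems, ACM Symposium on Theory of Computing (1978) 253–264.

[18] B. Zhu, J. Jiao, J. Steinhardt, Robust estimation via generalized quasi-gradients, arXiv:2005.14073.
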